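# Limits of closed formulas for spectrahedral relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge2$ and $d\ge3$. Suppose that one linear matrix inequality relaxes the rigidly convex sets $C(p)$ of all real zero polynomials $p$ of degree at most $d$ in $n$ variables. Suppose also that its entries are rational functions of the coefficients of $p$, or analytic near the set of real zero polynomials. We show that, whatever its size, for almost every $p$ it touches the boundary of $C(p)$ in only finitely many points of a given plane through the origin. Hence Schweighofer's exactness results for quadratic and univariate polynomials cover all pairs $(n,d)$ that admit an exact formula.

We then allow a finite list of formulas, one of which has to be exact for almost every $p$. For $n=2$, the shortest such list has $2^{\Theta(d^2)}$ members, and the least possible matrix size is $(\frac12+o(1))d^2$. If the determinants have to be powers of $p$ of full degree, the least size is $2^{\Theta(d^2)}$. For quadratic polynomials in $n\ge2$ variables, Schweighofer's size $n+1$ is optimal among such lists.

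**Contents.** 1. Introduction. 2. Formulas and spectrahedra. 3. Sign patterns. 4. Inexactness from degree three on. 5. Allowing case distinctions. 6. Complete lists in the plane.

## 1. Introduction

Schweighofer [S] attaches to each real zero polynomial $p$ in $n$ variables a pencil of size $n+1$ whose spectrahedron contains $C(p)$; see also the recent treatment by Sawall and Schweighofer [SS]. The relaxation is exact for quadratic $p$. For products of linear polynomials, in particular for $n=1$, it belongs to a hierarchy that becomes exact after finitely many steps. For other $p$, two improvements are proposed in [S]: moving the origin and adding variables. The second was meant to produce spectrahedra that agree with $C(p)$ on prescribed planes. It relied on an amalgamation conjecture which Kummer and Sawall have since disproved [KS].

The pencils of [S] are given by *formulas*: their entries are polynomials in the coefficients of $p$. We ask how far any construction of this kind can get, using all coefficients of $p$ and matrices of any size.

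One might expect it to get far. Every planar rigidly convex set is a spectrahedron by Helton and Vinnikov [HV]. Although a counterexample to the generalized Lax conjecture is now known [O], Kummer and Netzer report a proof of the conjecture for strictly hyperbolic polynomials [KN]. So almost every $C(p)$ is a spectrahedron in every dimension.

Our first result is that for $n\ge2$ and $d\ge3$ every relaxing formula is nevertheless inexact for almost every $p$, even on one prescribed plane (Theorem 4.2). Consequently, a hierarchy of relaxing formulas converges finitely only on a null set. This is sharp in two ways. Formulas can be exact on finitely many lines (Proposition 2.4). Moreover, for $n=2$ the theorem fails if the entries are merely $C^\infty$ (Corollary 6.5).

We then measure the failure by allowing case distinctions. For fixed $n\ge2$, one needs $2^{\Omega(d^n)}$ cases and matrices of size $\Omega(d^n)$ (Theorem 5.5). For $n=2$ and $d\ge2$, Sections 5 and 6 give the following bounds for describing almost every $C(p)$.

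| | necessary | sufficient |
|---|---|---|
| number of formulas | $(3/2)^{2\lfloor d/8\rfloor^2}$ | $2^{d(d-1)}$ |
| size | $\frac{d(d-1)}2+1$ | $\frac{d(d+1)}2$ |
| $r$, for size $rd$ and determinant proportional to $p^r$ | $2^{(d-1)(d-2)/2}$ | $2^{2d^2}$ |

The closest earlier work we know is by Kummer, Naldi and Plaumann [KNP]. For a smooth hyperbolic plane curve over $\mathbb Q$, they obtain a rational pencil of size $\frac{d(d+1)}2$ by approximating a real solution. They also give a cubic with no rational pencil of size $3$. Our results show that finitely many formulas attain their size, and that it is asymptotically optimal for formulas. The lower bounds in [NT, RRSW] concern individual polynomials in many variables. Ours hold already in the plane, where each individual polynomial has a pencil of size $d$. We do not allow auxiliary variables that are projected away; for exact lifted descriptions see [SS, Theorem 5.11].

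The basic observation is that an exact formula does more than it was asked to do: its constant term *recognizes* real zero polynomials by a system of strict inequalities. But near a conic with a tangent line, the real zero polynomials look like a union of three quadrants, which no such system describes. This last step is Bröcker's fan obstruction [ABR], of which we prove the elementary case needed. Our upper bounds adapt the trace form method from Hanselka's proof of the Helton–Vinnikov theorem [H].

### 1.1. Polynomials

Write $x=(x_1,\dots,x_n)$. Let $\mathcal P_{n,d}$ be the affine space of all $p\in\mathbb R[x]$ with $\deg p\le d$ and $p(0)=1$, and put $p^*:=x_0^dp(x/x_0)$. Then $p$ is a *real zero polynomial* if $p^*(t,a)$ has only real roots for each $a\in\mathbb R^n$. It is *strict* if these roots are moreover simple for $a\ne0$.

The real zero polynomials form a closed subset $\mathcal R_{n,d}\subseteq\mathcal P_{n,d}$. It is connected, since $p(\lambda x)$ joins $p$ to $1$. We write $Z(p)$ for the real zero set of $p$ and
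$$C(p):=\{a\in\mathbb R^n\mid p(\lambda a)\ne0\text{ for all }\lambda\in[0,1)\}.$$
For $n=2$ we also use $F_p(t,y):=p^*(t,y,1)$. This identifies $\mathcal P_{2,d}$ with the polynomials in $t,y$ of total degree $d$ in which $t^d$ has coefficient $1$.

### 1.2. Null sets

"Null" and "almost every" refer to Lebesgue measure on $\mathcal P_{n,d}$. An analytic function on a connected open set vanishes either identically or only on a null set. If $U\subseteq\mathbb R^n$ is a subspace of dimension at least $2$, then $p|_U$ is irreducible of degree $d$ for almost every $p$. A *plane* is a two-dimensional subspace.

### 1.3. Pencils and convex sets

A *pencil* is an expression $A_0+\sum_ix_iA_i$ with real symmetric matrices $A_i$. If $A_0$ is definite, the determinant $q$ of the pencil is a real zero polynomial up to scaling. If $A_0\succ0$, the spectrahedron of the pencil is $C(q)$ [S, Propositions 2.6 and 2.12].

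A closed convex neighborhood of the origin is determined by its gauge function, which is continuous. So two such sets coincide once they agree on a dense set of rays.

## 2. Formulas and spectrahedra

### 2.1. Definition and examples

**Definition 2.1.** A *formula* of size $N$ for $(n,d)$ is a family of pencils
$$L(p,x)=A_0(p)+x_1A_1(p)+\dots+x_nA_n(p)$$
of size $N$ whose entries are real analytic on a connected open set $\Omega$ with $\mathcal R_{n,d}\subseteq\Omega\subseteq\mathcal P_{n,d}$. It is *polynomial* if the entries are polynomials in the coefficients of $p$. Put
$$S_L(p):=\{a\in\mathbb R^n\mid L(p,a)\succeq0\}.$$
We call $L$ *relaxing* if $C(p)\subseteq S_L(p)$ for almost every $p\in\mathcal R_{n,d}$, and *exact at* $p$ if $C(p)=S_L(p)$.

**Remark 2.2.** Rational entries are covered as well. Multiplying by the square of a common denominator gives a polynomial formula with the same spectrahedra outside a null set.

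**Example 2.3.** The pencil $M_{p,d}$ of [S, Definition 3.19] is a relaxing polynomial formula [S, Theorem 3.35]. Block diagonal sums of relaxing formulas are relaxing.

Moving the origin to a point $a(p)\in C(p)\setminus Z(p)$, as in [S, Section 4], gives a relaxing formula. So does restricting the pencil of a real zero extension $q_p(x,x')$ of $p$ to $x'=0$, as in [S, Section 8]. In both cases we assume that $a(p)$, respectively $q_p$, depends on $p$ rationally or analytically in the above sense.

The following pencils are parametrized Hermite matrices. The statement is essentially contained in [Sa] and [SS, Proposition 2.18 and Theorem 5.1].

**Proposition 2.4.** For each $b\in\mathbb R^n$ there is a polynomial formula $H_b$ of size $d$ such that, for every $p\in\mathcal R_{n,d}$, the set $S_{H_b}(p)$ contains $C(p)$ and agrees with it on $\mathbb Rb$.

*Proof.* Define $\mu_j(p,x)$ by the power series identity
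$$\sum_{j\ge0}\mu_j(p,x)(-t)^j=d+\frac{(x-tb)^T\nabla p(tb)}{p(tb)},$$
and put $H_b:=(\mu_{i+j})_{0\le i,j<d}$.

Let $a\in\mathbb R^n$. By [HV], we can write $p(sa+tb)=\det(I_d+sA+tB)$ with symmetric $A,B$. At $x=a$, the right hand side above equals $\operatorname{tr}((I+tB)^{-1}(I+A))$. For $g=\sum_iv_it^i$ we get
$$v^TH_b(p,a)v=\operatorname{tr}(g(B)^2(I+A)).$$
If $a\in C(p)$, then $I+A\succeq0$ and this is nonnegative.

If $a=\lambda b\notin C(p)$, we can take $A=\lambda B$, and $1+\lambda\beta<0$ for some eigenvalue $\beta$ of $B$. A polynomial $g$ whose roots are exactly the other eigenvalues gives a negative value. ∎

If $b_1,b_2,\dots$ is dense in $\mathbb R^n$, the formulas $H_{b_1}\oplus\dots\oplus H_{b_k}$ thus define spectrahedra decreasing to $C(p)$, for every $p\in\mathcal R_{n,d}$.

### 2.2. Recognizing real zero polynomials

In the rest of this section and in Section 3, let $d\ge2$ and let $U\subseteq\mathbb R^n$ be a subspace of dimension at least $2$.

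**Definition 2.5.** A formula $L$ is *tied to* $p\in\mathcal R_{n,d}$ *along* $U$ if the origin is an interior point of $S_L(p)$ and the semialgebraic set $\partial S_L(p)\cap Z(p)\cap U$ has dimension $\dim U-1$.

If $L$ is exact at $p$ and $p|_U$ is not constant, then $L$ is tied to $p$ along $U$. The next proof is a version with parameters of the arguments behind [S, Lemmas 8.2 and 8.3].

**Lemma 2.6.** Let $L$ be a formula of size $N$ that is tied along $U$ to all $p$ in a non-null set. Then there are at most $N-1$ analytic functions $f_j\ne0$ on $\Omega$ such that $B:=\{p\in\Omega\mid f_j(p)>0\text{ for all }j\}$ satisfies:

(a) Almost every $p\in\Omega$ with $L(p,0)\succeq0$ lies in $B$.

(b) For every $p\in B$, the restriction $p|_U$ is a real zero polynomial.

*Proof.* Let $r$ be the maximal rank of $A_0$ on $\Omega$. Some principal minor of $A_0$ of size $r$ is not identically zero, say the leading one. Let $M$ be the top left $r\times r$ block of $L$, and let $D_1,\dots,D_r$ be the leading principal minors of $M(p,0)$. Put $g_p:=\det M(p,x)|_U$.

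Take $p$ such that $L$ is tied to $p$, $D_r(p)\ne0$, and $p|_U$ is irreducible of degree $d$. These $p$ form a non-null set. As the origin is interior, $cA_0(p)\pm A_i(p)\succeq0$ for large $c$. Hence every $A_i(p)$ vanishes on $\ker A_0(p)$. This kernel is a complement of $\mathbb R^r\times\{0\}$, so $M(p,x)$ also defines $S_L(p)$.

Thus $g_p$ vanishes on $\partial S_L(p)\cap U$. The common zeros of two coprime polynomials have codimension at least two, so $p|_U$ divides $g_p$. In particular $r\ge d\ge2$.

Since $p(0)=1$, we can expand $g_p/p|_U$ as a power series for every $p\in\Omega$. Divisibility is equivalent to
$$g_p=p|_U\cdot\operatorname{trunc}_r(g_p/p|_U),$$
where $\operatorname{trunc}_r$ discards the terms of degree greater than $r$. The coefficients on both sides are analytic in $p$ and agree on a non-null set. Therefore $p|_U$ divides $g_p$ for *all* $p\in\Omega$.

Set $f_j:=D_1D_jD_{j+1}$ for $1\le j<r$. These are all positive exactly when $M(p,0)$ is definite. That is the case if $A_0(p)\succeq0$ and $D_r(p)\ne0$, which gives (a) and $f_j\neq0$. If $M(p,0)$ is definite, then $g_p$ is a real zero polynomial, and so is its factor $p|_U$. This gives (b). ∎

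## 3. Sign patterns

**Theorem 3.1 (Nuij [N]).** The strict real zero polynomials form an open subset of $\mathcal P_{n,d}$. Define $\mathcal N_s\colon\mathcal P_{n,d}\to\mathcal P_{n,d}$ by
$$(\mathcal N_sp)^*=\prod_{j=1}^n\Big(1+sx_j\frac\partial{\partial x_0}\Big)^dp^*.$$
If $p\in\mathcal R_{n,d}$ and $s\ne0$, then $\mathcal N_sp$ is a strict real zero polynomial.

**Definition 3.2.** A statement about $z=(z_1,\dots,z_m)$ holds *eventually* if
$$\exists\varepsilon_1>0\ \forall z_1\in(0,\varepsilon_1)\ \dots\ \exists\varepsilon_m>0\ \forall z_m\in(0,\varepsilon_m)\colon\text{ the statement holds.}$$
To find the *leading term* of a nonzero power series in $z$, keep the terms with the least exponent of $z_m$, among them those with the least exponent of $z_{m-1}$, and so on. For $\sigma\in\{\pm1\}^m$, we write $\sigma z:=(\sigma_1z_1,\dots,\sigma_mz_m)$.

If finitely many statements hold eventually, then so does their conjunction. In particular they hold at a common point.

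**Lemma 3.3.** Let $f\ne0$ be an analytic germ at $0\in\mathbb R^m$ with leading term $\gamma z^\nu$. Then eventually
$$\frac12<\frac{f(\sigma z)}{\gamma\sigma^\nu z^\nu}<2\qquad\text{for all }\sigma\in\{\pm1\}^m.$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Write $f=z_m^{\nu_m}g$ and apply the induction hypothesis to $g(z_1,\dots,z_{m-1},0)$. Once $z_1,\dots,z_{m-1}$ are fixed, the strict inequalities persist for small $z_m$. ∎

**Definition 3.4.** A *test family along* $U$ with *pattern* $\Sigma\subseteq\{\pm1\}^m$ is an analytic germ $\varphi\colon(\mathbb R^m,0)\to\mathcal P_{n,d}$ with $\varphi(0)\in\mathcal R_{n,d}$ such that eventually

- $\varphi(\sigma z)$ is a real zero polynomial for each $\sigma\in\Sigma$, and
- $\varphi(\sigma z)|_U$ is not a real zero polynomial for each $\sigma\notin\Sigma$.

**Proposition 3.5.** Let $L_1,\dots,L_k$ be formulas of size at most $N$, each tied along $U$ on some non-null set. Suppose that for almost every $p\in\mathcal R_{n,d}$, some $L_i(p,0)$ is positive semidefinite. Then the pattern of any test family along $U$ is a union of at most $k$ cosets of subgroups of $\{\pm1\}^m$, each of index at most $2^{N-1}$.

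*Proof.* Lemma 2.6 gives functions $f_{ij}$ and a set $B_i$ for each $L_i$. Every strict real zero polynomial at which no $f_{ij}$ vanishes lies in some $B_i$. Indeed, it has a neighborhood in $\mathcal P_{n,d}$ that is contained in $\mathcal R_{n,d}$ and on which all signs are constant. This neighborhood meets some $B_i$ by Lemma 2.6(a).

Let $\varphi$ be a test family with pattern $\Sigma$. Some $f_{ij}$ might vanish on the whole family, so we enlarge it to
$$\psi(z,s,u):=\mathcal N_s\varphi(z)+\sum_{0<|\alpha|\le d}u_\alpha x^\alpha,$$
with the variables in the order $z,s,u$. Since $u\mapsto\psi(0,0,u)$ is a chart at $\varphi(0)$, no germ $f_{ij}\circ\psi$ is zero. Put $p_\sigma:=\psi(\sigma z,s,u)$. The following statements hold eventually:

- For $\sigma\in\Sigma$, the polynomial $p_\sigma$ is a strict real zero polynomial, by Theorem 3.1.
- For $\sigma\notin\Sigma$, the restriction $p_\sigma|_U$ is not a real zero polynomial, as this is an open condition.
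- We have $\operatorname{sign}f_{ij}(p_\sigma)=\eta_{ij}\sigma^{\nu_{ij}}$ for fixed signs $\eta_{ij}$ and exponents $\nu_{ij}$, by Lemma 3.3.

Fix a point where all of them hold. The set $\Sigma_i:=\{\sigma\mid p_\sigma\in B_i\}$ is defined by at most $N-1$ equations $\sigma^{\nu_{ij}}=\eta_{ij}$. Hence it is empty or a coset of index at most $2^{N-1}$. It is contained in $\Sigma$ by Lemma 2.6(b), and the $\Sigma_i$ cover $\Sigma$ by the first paragraph. ∎

## 4. Inexactness from degree three on

Put $\Sigma_3^\circ:=\{\pm1\}^2\setminus\{(1,-1)\}$. This set has three elements and so is not a coset.

**Lemma 4.1.** Let $n\ge2$, $d\ge3$ and $U=\mathbb R^2\times\{0\}$. Then
$$\varphi(a,b):=(1-x_1^2-x_2^2)(1-(1+a)x_1)-bx_1^3$$
is a test family along $U$ with pattern $\Sigma_3^\circ$.

*Proof.* Restricting to a unit vector of $U$ with first coordinate $c$, we have to decide whether
$$h_c(t):=(t^2-1)(t-(1+a)c)-bc^3$$
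has only real roots for all $c\in[-1,1]$. As $h_{-c}(-t)=-h_c(t)$, it suffices to consider $c\in[0,1]$. The case $a=b=0$ is clear.

Let $-1<a<0$. For $b=0$ the roots are real and simple for all $c$. By compactness they stay real for small $|b|$.

Let $a>0$ and $0<b<\frac38$. Then $h_c(\pm1)\le0$ and $h_c(-\frac12)\ge\frac38-b>0$. So two roots, and hence all three, are real.

Let $a>0$ and $b<0$. For $c=\frac1{1+a}$, we get $h_c=(t-1)^2(t+1)+|b|c^3$. This is positive on $[-1,\infty)$ and has positive derivative on $(-\infty,-1]$. So two roots are not real. ∎

**Theorem 4.2.** Let $n\ge2$ and $d\ge3$. Let $L$ be a relaxing formula for $(n,d)$ and $U\subseteq\mathbb R^n$ a plane. Then for almost every $p\in\mathcal R_{n,d}$, the set
$$\partial S_L(p)\cap\partial C(p)\cap U$$
is finite. In particular, $S_L(p)\cap U\ne C(p)\cap U$ for almost every $p\in\mathcal R_{n,d}$.

*Proof.* After a linear change of coordinates, $U=\mathbb R^2\times\{0\}$. We have $L(p,0)\succeq0$ for almost every $p\in\mathcal R_{n,d}$. If $L$ were tied along $U$ on a non-null set, then Proposition 3.5 with $k=1$ and Lemma 4.1 would make $\Sigma_3^\circ$ a coset.

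So for almost every $p$, the set $\partial S_L(p)\cap Z(p)\cap U$ has dimension at most zero and is finite. Finally, $\partial C(p)\cap U$ lies in $Z(p)$ and is infinite when $p|_U$ is not constant. ∎

**Corollary 4.3.** Let $n,d\ge1$.

(a) There is a formula for $(n,d)$ that is exact at almost every $p\in\mathcal R_{n,d}$ if and only if $n=1$ or $d\le2$.

(b) Let $n\ge2$ and $d\ge3$, and let $L_1,L_2,\dots$ be relaxing formulas. For almost every $p\in\mathcal R_{n,d}$, no finite intersection of the $S_{L_i}(p)$ equals $C(p)$.

*Proof.* For $n=1$ use Proposition 2.4, for $d=1$ the pencil $p$ itself, and for $d=2$ the pencil $M_{p,2}$ [S, Theorem 5.1]. The rest follows from Theorem 4.2, applied in (b) to the countably many formulas $L_1\oplus\dots\oplus L_k$. ∎

## 5. Allowing case distinctions

Throughout this section, $n\ge2$ and $d\ge2$. All test families are along $\mathbb R^n$.

**Definition 5.1.** A finite list of formulas for $(n,d)$ is *complete* if for almost every $p\in\mathcal R_{n,d}$ one of its members is exact at $p$.

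Nothing is required of a member at the polynomials where it is not used. After discarding the members that are exact only on a null set, a complete list satisfies the hypotheses of Proposition 3.5 with $U=\mathbb R^n$.

**Proposition 5.2.** Every complete list for $(n,2)$ contains a formula of size at least $n+1$.

*Proof.* The test family $1-\sum_iz_ix_i^2$ has the pattern $\{(1,\dots,1)\}$, which has index $2^n$. ∎

Thus $M_{p,2}$ is a smallest exact formula, although size $n$ suffices for each individual quadric [S, Section 5].

### 5.1. Counting the cases

We now place many independent copies of $\Sigma_3^\circ$ on a family of concentric double spheres.

**Lemma 5.3.** Let $k\ge1$, $d\ge4nk$ and $m:=nk^n$. There is a test family with pattern $(\Sigma_3^\circ)^m\times\{\pm1\}$.

*Proof.* Put $\kappa:=nk$ and $[k]:=\{1,\dots,k\}$. For each of the $m$ triples $(i,\beta,l)\in[\kappa]\times[k]^{n-2}\times[k]$, take parameters $a_{i\beta l},b_{i\beta l}$, in this order. Add a last parameter $\varepsilon$.

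Let $\Lambda_\beta(x_2,\dots,x_{n-1})$ be the Lagrange polynomial of degree $(n-2)(k-1)$ that is $1$ at $\beta$ and $0$ on the rest of $[k]^{n-2}$. For $n=2$ it is $1$. The polynomial
$$\sum_\beta\Lambda_\beta^2\prod_{l=1}^k\Big(\big((x_1-l)^2-a_{i\beta l}\big)^2+b_{i\beta l}\Big)$$
has degree at most $2\kappa$. Homogenize it with $x_n$ to a form $r_i$ of degree $2\kappa+2$. Define the form
$$h:=\prod_{i=1}^\kappa(x_0^2-i\|x\|^2)^2-\varepsilon^2\sum_{i=1}^\kappa r_i(x)\prod_{j\in[\kappa]\setminus\{i\}}\frac{x_0^2-j\|x\|^2}{i-j}$$
of degree $4\kappa\le d$, and put $\varphi:=h(1,x)$. For $\varepsilon=0$ this is a real zero polynomial.

For a unit vector $x$, we have $h(t,x)=f(t^2)$, where
$$f(s)=\prod_{i=1}^\kappa(s-i)^2-\varepsilon^2\rho(s),\qquad\deg\rho<\kappa,\qquad\rho(i)=r_i(x).$$
Assume that all parameters are small and that $|b|<a^2$ for each pair $(a,b)$.

Suppose first that the signs of every pair lie in $\Sigma_3^\circ$. Then $b>0$ or $a<0$, so each factor $((x_1-l)^2-a)^2+b$ is positive. Hence $r_i\ge0$ and $f(i)\le0$ for all $i$. For small $\varepsilon$ we have $f(i\pm\frac12)>0$, uniformly on the unit sphere. Thus $f$ has at least two roots, counted with multiplicity, in each interval $(i-\frac12,i+\frac12)$. All $2\kappa$ roots of $f$ are therefore positive, and $\varphi$ is a real zero polynomial.

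Suppose now that $a_{i\beta l}>0>b_{i\beta l}$ for some triple. At the point $(l+\sqrt{a_{i\beta l}},\beta,1)$, only the summand indexed by $\beta$ contributes to $r_i$. Its $l$-th factor is negative, and its other factors are close to $(l-l')^4\ge1$. So $r_i(x)<0$ for some unit vector $x$.

For this $x$, choose a complex disc around $i$ on whose real points $\rho$ is negative. For small $\varepsilon\ne0$, the polynomial $f$ has a root in this disc but is positive on its real points. Hence $\varphi$ is not a real zero polynomial. ∎

**Theorem 5.5.** Put $m:=n\lfloor d/(4n)\rfloor^n$. Every complete list for $(n,d)$ has at least $(3/2)^m$ members and contains a formula of size at least $m+1$.

*Proof.* We may assume $m>0$ and use Lemma 5.3. A coset contained in $(\Sigma_3^\circ)^m\times\{\pm1\}$ projects to a coset inside each factor $\Sigma_3^\circ$, hence to at most two points. It therefore has at most $2^{m+1}$ elements, and its index is at least $2^m$. The pattern has $2\cdot3^m$ elements. Now apply Proposition 3.5. ∎

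**Remark 5.6.** Consider an algorithm with real constants, arithmetic operations and at most $q$ sign tests that outputs a pencil for $C(p)$, for almost every $p\in\mathcal R_{n,d}$. At most $2^q$ computation paths are taken on non-null sets, and each of them yields a formula by Remark 2.2. So $q\ge m\log_2\frac32$, however many arithmetic operations are allowed.

### 5.2. Bounding the size in the plane

Let $n=2$. Put $\lambda_i(y):=2^iy-4^i$ for $1\le i\le d$, and define $p_0$ by $F_{p_0}=\prod_i(t-\lambda_i(y))$. The lines $t=\lambda_i(y)$ have distinct slopes. They cross at the pairwise distinct values $y_{ij}=2^i+2^j$ for $i<j$.

For $(p,y)$ near $(p_0,y_{ij})$, there is a factorization into coprime monic polynomials in $t$,
$$F_p=\big((t-c_{ij})^2-\delta_{ij}\big)\widetilde F_{ij},\tag{1}$$
with coefficients analytic in $(p,y)$ and $\delta_{ij}(p_0,y)=\frac14(\lambda_i(y)-\lambda_j(y))^2$. Near $y_{ij}$, the function $\delta_{ij}(p,\cdot)$ is strictly convex. By the implicit function theorem, its minimizer $y_{ij}(p)$ and its minimum $z_{ij}(p)$ are analytic in $p$. We set $z_{ji}:=z_{ij}$.

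The next lemma is an instance of Brusotti's independent smoothing of nodes [B].

**Lemma 5.7.** The $z_{ij}$ with $i<j$ are part of an analytic coordinate system centered at $p_0$. A polynomial $p$ near $p_0$ is a real zero polynomial if all $z_{ij}(p)$ are positive, and is not one if some $z_{ij}(p)$ is negative.

*Proof.* Consider the path
$$F=\big((t-\lambda_k)(t-\lambda_l)-\varepsilon\big)\prod_{i\ne k,l}(t-\lambda_i).$$
Along it, $z_{kl}=\varepsilon$. Near each other node, two real analytic branches still cross, so the other $z_{ij}$ stay zero. Hence the differentials of the $z_{ij}$ are independent.

If $z_{ij}(p)<0$, then (1) has non-real roots at $y=y_{ij}(p)$. If all $z_{ij}(p)$ are positive, then (1) has only real roots for $y$ in fixed small intervals around the $y_{ij}$. The remaining directions, including $y=\infty$, form a compact set on which $p_0^*$ has simple real roots. These roots stay real for $p$ near $p_0$. ∎

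**Theorem 5.8.** Every complete list for $(2,d)$ contains a formula of size at least $\frac{d(d-1)}2+1$.

*Proof.* Set the remaining coordinates in Lemma 5.7 to zero. This gives a test family whose pattern is a single point of $\{\pm1\}^{d(d-1)/2}$. Apply Proposition 3.5. ∎

### 5.3. Doing without a cofactor

**Definition 5.9.** A formula for $(2,d)$ is *pure of exponent* $r$ if it has size $rd$, the function $\det L(p,0)$ is not identically zero, and
$$\det L(p,x)=\det L(p,0)\cdot p^r.$$

Wherever $G:=L(p,0)$ is invertible, we write a pure formula as $L=G(I-x_1T_1-x_2T_0)$. Then $T(y):=T_0+yT_1$ has characteristic polynomial $F_p^r$.

If $G\succ0$, then $T(y)$ is self-adjoint for the scalar product given by $G$, whose norm we denote by $\|\cdot\|$. For such $p$ near $p_0$, we define:

- $\Pi_i$, the spectral projection of $T_0$ for the eigenvalue near $\lambda_i(0)$, which has rank $r$;
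- $P_{ij}(y)$, the spectral projection of $T(y)$ for the quadratic factor in (1);
- $Y_{ij}(y):=(T(y)-c_{ij})P_{ij}(y)$ and $Y_{ij}:=Y_{ji}:=Y_{ij}(y_{ij}(p))$.

By the Chinese remainder theorem, these are polynomials in $T_0$, respectively $T(y)$, whose coefficients are analytic near $p_0$, respectively $(p_0,y_{ij})$.

**Lemma 5.10.** Let $i\ne j$. If $p$ is close enough to $p_0$, $G(p)\succ0$ and $z_{ij}(p)>0$, then
$$\tfrac12z_{ij}\|\xi\|^2\le\|\Pi_jY_{ij}\xi\|^2\le z_{ij}\|\xi\|^2\qquad\text{for all }\xi\in\operatorname{im}\Pi_i.$$

*Proof.* We drop the index $ij$. The identity $Y(y)^2=\delta P(y)$ gives the upper bound. Differentiate this identity at $y_{ij}(p)$, where $\delta'=0$, and multiply by $P$ on both sides. Since $PP'P=0$, we get
$$YJ+JY=0,\qquad\text{where }J:=PY'P.$$

Suppose the lower bound fails for a sequence $p\to p_0$ and unit vectors $\xi$. In orthonormal bases, $T_0$ and $T_1$ are symmetric with bounded eigenvalues. Along a subsequence, $T_0$, $T_1$, $Y/\sqrt z$ and $\xi$ converge.

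The limit of $T(y)$ has the eigenvalues $\lambda_l(y)$, which are affine in $y$. By the theorem of Motzkin and Taussky [MT], two symmetric matrices with this property commute. So in the limit $T(y)=\sum_l\lambda_l(y)\Pi_l$, and consequently
$$P=\Pi_i+\Pi_j,\qquad J=\tfrac12(2^i-2^j)(\Pi_i-\Pi_j).$$
The limit of $Y/\sqrt z$ is symmetric, has square $\Pi_i+\Pi_j$ and anticommutes with $\Pi_i-\Pi_j$. It therefore maps $\operatorname{im}\Pi_i$ isometrically into $\operatorname{im}\Pi_j$. Thus $\|\Pi_jY\xi\|^2/z\to1$, a contradiction. ∎

**Theorem 5.11.** Every complete list of pure formulas for $(2,d)$ contains one of exponent at least $2^{(d-1)(d-2)/2}$.

*Proof.* We use the word "eventually" for the full coordinate system from Lemma 5.7. Let $\mathcal K$ be the field of fractions of the analytic germs at $p_0$. By Lemma 3.3, each $f\in\mathcal K^\times$ is eventually within a constant factor of its leading term, which is a constant times a Laurent monomial. Let $[f]$ be the exponent of that monomial modulo $2$.

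We need two facts about eventually positive elements.

- The leading monomial of a sum of such elements is that of one of the summands, because nothing cancels.
- If the quotient of two such elements eventually lies between two positive constants, then their leading monomials agree. To see this, let the last variable occurring in the quotient of the monomials tend to zero.

Choose a point near $p_0$ with positive coordinates at which all leading principal minors of all $L(p,0)$ in the list have their eventual signs. A neighborhood of this point consists of real zero polynomials with the same signs. By completeness, some member has $G\succ0$ there. So for this member $G\succ0$ holds eventually. Let $r$ be its exponent.

The $\Pi_i$ and $Y_{ij}$ are matrices over $\mathcal K$, and $V_i:=\Pi_i\mathcal K^{rd}$ has dimension $r$. Put
$$\Gamma_i:=\{[\xi^TG\xi]\mid0\ne\xi\in V_i\}.$$
An orthogonal basis of $V_i$ and the first fact show that $|\Gamma_i|\le r$. Lemma 5.10 and the second fact show that $\Gamma_i+[z_{ij}]\subseteq\Gamma_j$.

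Hence $\Gamma_1$ is invariant under translation by $[z_{1i}z_{ij}z_{j1}]$ for all $1<i<j\le d$. These $\binom{d-1}2$ classes are linearly independent over $\mathbb F_2$. So $r\ge|\Gamma_1|\ge2^{\binom{d-1}2}$. ∎

## 6. Complete lists in the plane

Let $n=2$ and $d\ge2$. We use the following results on quadratic forms; see [L, Chapters X and XI] for (a) and (b), and [Sc, Chapter 6, §3] for (c).

**Theorem 6.1 (Pfister, Harder).** Let $K$ be a field of characteristic zero.

(a) An isotropic form of the shape $\bigotimes_i\langle1,a_i\rangle$ with $a_i\in K^\times$ is hyperbolic.

(b) If $K$ has transcendence degree $e$ over $\mathbb R$, then each sum of squares in $K$ is a sum of $2^e$ squares.

(c) A unimodular symmetric bilinear form on a free $K[y]$-module of finite rank has a Gram matrix with entries in $K$.

### 6.1. Choosing the cases

From now on, $K$ is the field of rational functions on $\mathcal P_{2,d}$, so that $e=\frac{d(d+3)}2$. Let $F\in K[t,y]$ be the generic $F_p$, and let $\Delta\in K[y]$ be its discriminant with respect to $t$. Put $\ell:=d(d-1)$, so that $\deg\Delta\le\ell$.

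The discriminant of $t^d-dt+(d-1)y^d$ vanishes exactly at the $\ell$-th roots of unity. Hence $\Delta$ is squarefree of degree $\ell$, and $\Delta(0)\ne0$. In particular $E:=K[y]/(\Delta)$ is a product of fields.

Diagonalize the trace form of $E$ over $K$ as $\langle g_1,\dots,g_\ell\rangle$, with nonzero polynomials $g_i$ on $\mathcal P_{2,d}$. By the Hermite–Sylvester theorem, its signature at an ordering of $K$ is the number of roots of $\Delta$ in the real closure.

Likewise, for almost every $p$, the polynomial $\Delta_p$ is squarefree and has $\sum_i\operatorname{sign}g_i(p)$ real roots. If such a $p$ is a real zero polynomial, then $\Delta_p\ge0$ on $\mathbb R$, so there are no real roots. It therefore suffices to treat the sets
$$\mathcal R_\sigma:=\{p\in\mathcal R_{2,d}\mid\sigma_ig_i(p)>0\text{ for all }i\}$$
for those $\sigma\in\{\pm1\}^\ell$ that have sum zero and for which $\mathcal R_\sigma$ is not null. Fix such a $\sigma$ and put
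$$r:=2^{e+1+\ell}\le2^{2d^2}.$$

**Lemma 6.2.** There are a diagonal matrix $Q\in K^{r\times r}$ that is positive definite on $\mathcal R_\sigma$, and a submodule $W\subseteq E^r$ that equals its orthogonal complement with respect to $Q$.

*Proof.* Let $Q$ be the form $\langle1,1\rangle^{\otimes(e+1)}\otimes\bigotimes_i\langle1,\sigma_ig_i\rangle$. Let $E'$ be a field factor of $E$.

No ordering of $E'$ makes all $\sigma_ig_i$ positive. Otherwise the trace form would have signature zero at the induced ordering of $K$, although $\Delta$ has a root in $E'$.

By Artin–Schreier theory, $-1$ is thus a linear combination of squarefree products of the $\sigma_ig_i$ whose coefficients are sums of squares in $E'$. By Theorem 6.1(b), the form $Q$ is isotropic over $E'$, and by (a) it is hyperbolic. Choose a subspace equal to its orthogonal complement over each factor, and let $W$ be their product. ∎

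### 6.2. Constructing the pencils

**Lemma 6.3.** There are $G,T_0,T_1\in K^{rd\times rd}$ such that $G$, $GT_0$ and $GT_1$ are symmetric, $G(p)\succ0$ for almost every $p\in\mathcal R_\sigma$, and $T:=T_0+yT_1$ satisfies
$$\det(tI-T)=F^r\qquad\text{and}\qquad F(T,y)=0.$$

*Proof.* The ring $B:=K[t,y]/(F)$ is free over $K[y]$ with basis $1,t,\dots,t^{d-1}$. The Gram matrix $H(y)$ of its trace form $\tau$ has determinant $\Delta$. Let
$$B^\#:=\{v\in B\otimes K(y)\mid\tau(v,B)\subseteq K[y]\}$$
be the dual lattice. Multiplication by $t$ is self-adjoint and so preserves $B^\#$.

As $\Delta$ is squarefree, the Smith normal form of $H$ shows that $B^\#/B\cong E$ as a $K[y]$-module. Let $v\in B^\#$ represent a generator and write $\tau(v,v)=u/\Delta$ with $u\in K[y]$. Then $u$ is a unit in $E$. Indeed, if a non-constant factor $\Delta_1$ of $\Delta$ divided $u$, then $(\Delta/\Delta_1)v$ would lie in $B^{\#\#}=B$, which is impossible.

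Equip $(B^\#)^r$ with the form $Q\otimes\tau$, and let $\Lambda$ be the preimage of $W$ under $(B^\#)^r\to E^r$. Since $\Lambda\supseteq B^r$, its dual lattice lies in $(B^\#)^r$. Modulo $K[y]$, two vectors with images $w,w'\in E^r$ pair to $u\,w^TQw'/\Delta$. So the dual of $\Lambda$ is the preimage of $W^\perp=W$, which means that $\Lambda$ is unimodular. Moreover, $t$ acts on the cyclic module $B^\#/B$ by an element of $E$, so $t\Lambda\subseteq\Lambda$.

By Theorem 6.1(c), $\Lambda$ has a basis with Gram matrix $G\in\mathrm{GL}_{rd}(K)$. Let $T\in K[y]^{rd\times rd}$ be the matrix of multiplication by $t$ in this basis. Then $GT$ is symmetric, and the two displayed identities hold.

We have $G=Z^T(Q\otimes H)Z$ for a matrix $Z$ with entries in $\Delta^{-1}K[y]$. For almost every $p\in\mathcal R_\sigma$, the polynomial $F_p(t,0)$ has $d$ distinct real roots, so $H_p(0)\succ0$. Evaluating at $p$ and $y=0$ shows that $G(p)\succ0$ for almost every $p\in\mathcal R_\sigma$.

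For these $p$ and real $y$, the matrix $T_p(y)$ is self-adjoint for a scalar product that does not depend on $y$. Its eigenvalues are the roots of $F_p(t,y)$, which are $O(|y|)$ as $|y|\to\infty$. Hence $T_p$ has degree at most $1$ in $y$. Since $\mathcal R_\sigma$ is not null, so has $T$. ∎

**Theorem 6.4.** For each $d\ge2$ there are two complete lists for $(2,d)$, each with at most $2^{d(d-1)}$ polynomial formulas, such that

(a) the members of the first are pure of exponent at most $2^{2d^2}$, and

(b) the members of the second have size $\frac{d(d+1)}2$.

In both lists, for almost every $p\in\mathcal R_{2,d}$, the signs of $d(d-1)$ polynomials in the coefficients of $p$ select an exact member.

*Proof.* It suffices to find, for each $\sigma$ as above, pencils over $K$ that are exact almost everywhere on $\mathcal R_\sigma$. Remark 2.2 then makes them polynomial.

(a) Put $X:=x_1T_1+x_2T_0$ and $M:=G(I-X)$. Homogenizing the first identity of Lemma 6.3 gives $\det M=\det G\cdot p^r$. Hence $M$ defines $C(p)$ whenever $G(p)\succ0$.

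(b) The second identity gives $p^*(X,x)=0$. Write
$$p^*(1,x)-p^*(t,x)=(1-t)R(t,x),$$
where $R$ has total degree at most $d-1$. Let $e_1$ be the first unit vector and put $w(x):=R(X,x)e_1$. Then
$$(I-X)w=p\,e_1,\qquad w(0)=e_1,\qquad\deg w\le d-1.$$
Write $w=V\mathbf m(x)$, where $\mathbf m$ is the vector of the $\frac{d(d+1)}2$ monomials of degree at most $d-1$ and $V$ is a matrix over $K$. Put $L:=V^TMV$. (This pencil solves the linear system considered in [KNP, (2.11)].)

For almost every $p\in\mathcal R_\sigma$, all these matrices are defined, $G(p)\succ0$, and $p$ is irreducible of degree $d$. For such $p$, part (a) gives $C(p)\subseteq S_L(p)$.

The first entry of $w$ is nonzero and has degree less than $d$. By Bézout's theorem, $w(a)\ne0$ for all but finitely many $a\in\partial C(p)$. For these $a$, the affine function
$$\lambda\mapsto\mathbf m(a)^TL(p,\lambda a)\mathbf m(a)=w(a)^TM(p,\lambda a)w(a)$$
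is positive at $0$ and zero at $1$. So $\lambda a\notin S_L(p)$ for $\lambda>1$. Thus $S_L(p)$ and $C(p)$ agree on all but finitely many rays, and they are equal. ∎

**Corollary 6.5.** For each $d\ge2$ there is a family of pencils $L(p,x)$ with $C^\infty$ entries on $\mathcal P_{2,d}$ such that $C(p)\subseteq S_L(p)$ for every $p\in\mathcal R_{2,d}$, with equality for almost every $p$.

*Proof.* Let $\chi(s):=e^{-1/s}$ for $s>0$ and $\chi(s):=0$ otherwise. With the formulas $L_\sigma$ from Theorem 6.4(b), put
$$L:=\bigoplus_\sigma\Big(\prod_{i=1}^\ell\chi(\sigma_ig_i)\Big)L_\sigma.$$
For almost every $p\in\mathcal R_{2,d}$, only one block is nonzero, and this block is exact. These $p$ are dense in $\mathcal R_{2,d}$ by Theorem 3.1.

Now let $p\in\mathcal R_{2,d}$ be arbitrary and $a\in C(p)\setminus Z(p)$. Then $a\in C(q)$ for all real zero polynomials $q$ near $p$. By continuity $L(p,a)\succeq0$, and these points $a$ are dense in $C(p)$. ∎

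We do not know for which pairs $(n,d)$ with $n\ge3$ and $d\ge3$ a complete list exists.
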